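# PRIMAL-DUAL GRADIENT STRUCTURE WITHOUT A FAST TRACK: A LOWER BOUND FOR BLACK-BOX MINIMIZATION; SHARPNESS OF ITS EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider locally Lipschitz functions whose primal-dual gradient structure at a global minimizer meets Mifflin and Sagastizábal's conditions for partial smoothness. We assume that zero is in the relative interior of the subdifferential, that the $\mathcal U$-Hessian is positive definite, and that $d=\dim\mathcal U$ and $k=\dim\mathcal V$ are positive. Suppose $\mathcal V$-minimality holds on the subdifferential shrunk by the factor $1-\theta$, where $0<\theta<1$. We show that the best R-linear factor per oracle call that an algorithm can guarantee for function values on this class is $\theta^{2/((k+1)(d+2))}$, up to a multiple depending only on $d$ and $k$. In particular, no algorithm is superlinear on the whole class. The lower bound allows randomization and access to subdifferentials and Taylor expansions of all orders. The upper bound is deterministic and uses function values only.

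**Key words.** $\mathcal{VU}$-decomposition, partly smooth function, oracle complexity, superlinear convergence.

**AMS subject classifications.** Primary: 90C60, 49J52; Secondary: 90C56, 65K05

## 1. Introduction and motivation.

A main reason to look for smooth substructure in a nonsmooth function is the prospect of minimizing it at a Newton-like speed. In [12], Mifflin and Sagastizábal carry primal-dual gradient (`pdg`) structure over to nonconvex functions. They obtain second-order expansions along smooth trajectories, formulas for second-order epi-derivatives, and conditions for partial smoothness. They close by pointing to rates of convergence for algorithms that profit from the structure without being given it. We determine a limit on what such algorithms can achieve.

The limit depends on the set $G_K$ of [12, Theorem 6.1]. It consists of the subgradients for which the smooth trajectory minimizes the correspondingly tilted function in $\mathcal V$-directions. For the convex functions in our setting, $G_K$ contains the relative interior of the subdifferential. For Lewis's example [10], which runs through [12], it is much smaller. When $G_K$ is the entire subdifferential, [12, Remark 6.2] calls the trajectory a fast track.

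We measure the missing part of the subdifferential by a number $\theta$, the *defect*. Consider nondegenerate global minimizers with positive definite $\mathcal U$-Hessian, $\dim\mathcal U=d\ge1$, $\dim\mathcal V=k\ge1$, and defect at most $\theta\in(0,1)$. We prove that the best R-linear factor lies between

$$(c\theta)^{\omega}\quad\text{and}\quad(C\theta)^{\omega},\qquad\text{where}\quad\omega:=\frac{2}{(k+1)(d+2)}, \tag{1.1}$$

and $c,C>0$ depend only on $d$ and $k$. Superlinear convergence on the class is possible exactly when $\theta=0$.

The functions giving the lower bound are regular everywhere and have a single stationary point. Their primal functions are convex and $C^\infty$, and Newton's method applied to those primal functions converges locally quadratically. The loss of speed is therefore the price of knowing the structure only implicitly.

The fast black-box methods known to us assume more. The $\mathcal{VU}$-algorithm [13] has superlinear serious steps for suitable convex functions, and Gebken and Ulbrich [6] obtain such steps for lower-$C^2$ functions under a growth condition. Lewis and Wylie [11] treat certain piecewise smooth functions. Charisopoulos and Davis [2] converge superlinearly in oracle calls on sharp semismooth problems with known optimal value. Davis and Jiang [5] prove nearly linear convergence under quadratic growth and further regularity along a manifold.

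On the negative side, the bounds in [7], [8] for nonconvex Lipschitz functions rely on high dimension, and the examples in [16] concern a single method, BFGS. The classical bound of order $n\log(1/\varepsilon)$ in [14] is for general convex functions. Our bound holds in fixed dimension, for all algorithms, and for functions that do not change with the accuracy.

We borrow several techniques. Entropy bounds for oracle answers are used in [1]. Keeping the set of possible inputs a product is the rectangle argument of communication complexity [9]. Superposing ever smaller perturbations is standard in the asymptotic setting of [15]. Our algorithm uses interpolation models as in [4].

Section 2 defines the function classes and the oracles. Section 3 studies a model function that discloses its parameters slowly. Section 4 assembles copies of it into `pdg`-structured functions and proves the lower bound. Section 5 gives the matching algorithm.

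Throughout, $d,k\ge1$ and $n=d+k$. We write $\bar\partial f$ for the Clarke subdifferential [3] and $\sigma_D$ for the support function of $D$. The vectors $e_1,\dots,e_d$ are the unit vectors of $\mathbb R^d$, and $e_0:=0$. The letters $c,C,C_0,C_1,\dots$ denote positive constants depending only on $d$ and $k$. The value of $C$ may change from line to line.

## 2. Function structure and oracles.

### 2.1. `pdg` structure.

We recall what is needed from [12]. Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz. Let $\mathcal V$ be the subspace parallel to the affine hull of $\bar\partial f(\bar x)$, and let $\mathcal U:=\mathcal V^\perp$.

A `pdg` structure at $\bar x$ relative to $\mathcal P$ consists of primal functions $f_0,\dots,f_{m_1},\varphi_1,\dots,\varphi_{m_2}$, of class $C^2$ on a ball about $\bar x$ containing $\mathcal P$, and a closed convex set $\Delta$ of multiplier vectors. They must satisfy three conditions.

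(i) The equations $f_i=f$ and $\varphi_j=0$ all hold at $\bar x$, and their common solutions in the ball lie in $\mathcal P$.

(ii) The $f_i$-multipliers of each member of $\Delta$ lie in the unit simplex. The first $m_1+1$ unit vectors belong to $\Delta$. For each $j$, some member of $\Delta$ has the $j$th as its only nonzero $\varphi$-multiplier.

(iii) For $x\in\mathcal P$, the value $f(x)$ is one of the $f_i(x)$. Moreover, $\bar\partial f(x)$ is the set of combinations of the primal gradients whose multiplier vector lies in $\Delta$ and vanishes wherever $f_i(x)\ne f(x)$ or $\varphi_j(x)\ne0$.

A selection $K$ of primal functions, including some $f_i$, is *basic* if the selected vectors $(\nabla f_i(\bar x),1)$ and $(\nabla\varphi_j(\bar x),0)$ are linearly independent. Equating the selected $f_i$ and setting the selected $\varphi_j$ to zero defines a manifold $\mathcal M_K$.

We only use basic sets that are *dual feasible for all subgradients*. This means that every element of $\bar\partial f(\bar x)$ has a multiplier vector in $\Delta$ supported in $K$. By [12, Theorems 4.2 and 7.3], $\mathcal M_K$ is then parameterized near $\bar x$ by a $C^2$ trajectory

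$$\chi(u)=\bar x+\bar Uu+\bar Vv_K(u),\qquad v_K(0)=0,\quad Jv_K(0)=0,$$

where $\bar U$ and $\bar V$ are basis matrices for $\mathcal U$ and $\mathcal V$, the first orthonormal.

The set $K$ is *primal feasible* if, for small $u$, the point $\chi(u)$ lies in $\mathcal P$ and $f$ agrees there with the selected $f_i$. In that case $f\circ\chi$ is $C^2$. Its gradient at $0$ is the common $\mathcal U$-component of the subgradients, and its Hessian at $0$ is the *basic $\mathcal U$-Hessian* $\bar H_K$ [12, Theorem 5.1].

### 2.2. The defect of $\mathcal V$-minimality.

The set $G_K$ of [12, (6.1)] consists of those $g\in\bar\partial f(\bar x)$ such that, for all $y\in\mathcal M_K$ close enough to $\bar x$,

$$f(y+e)\ge f(y)+g^\top e\quad\text{for all }e\in\mathcal V. \tag{2.1}$$

The *defect* of $K$ is $\inf\{\theta\in[0,1]:(1-\theta)\bar\partial f(\bar x)\subseteq G_K\}$.

For $0\le\theta<1$, let $\mathcal F_\theta$ be the class of locally Lipschitz functions on $\mathbb R^n$ having `pdg` structure at a global minimizer $\bar x$, with $\dim\mathcal U=d$, $\dim\mathcal V=k$, and a basic set $K$ such that:

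- **(A1)** $K$ is primal feasible and dual feasible for all subgradients, and $f$ is regular on $\mathcal M_K$ near $\bar x$;
- **(A2)** $0\in\operatorname{ri}\bar\partial f(\bar x)$ and $\bar H_K$ is positive definite;
- **(A3)** the defect of $K$ is at most $\theta$.

Condition (A1) is the hypothesis of [12, Theorem 7.4], so these functions are partly smooth. Condition (A3) makes [12, Theorem 6.1] applicable to all subgradients near $0$.

A convex function satisfying (A1) and (A2) belongs to $\mathcal F_0$. Indeed, by the inner semicontinuity in [12, Theorem 7.3], each $g\in\operatorname{ri}\bar\partial f(\bar x)$ is the $\mathcal V$-projection of a subgradient at every nearby $y\in\mathcal M_K$, and this gives (2.1).

**Example 2.1.** Add $2x_1^2$ to Lewis's function [12, Example 3.3] and to its primal functions. The computations in [12, Sections 5–7] show that the origin becomes a global minimizer, and that $K=\{2,3\}$ satisfies (A1) and (A2) with $\bar H_K=2$. Here $\bar\partial f(0)=\{0\}\times[-1,1]$ and $G_K=\{0\}\times[-\frac12,1]$. The defect is $\frac12$.

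### 2.3. Algorithms and rates.

An *oracle* returns an answer depending on a function and a point $x$. We require only that two functions receive the same answer at $x$ whenever they have the same Clarke subdifferential there and their difference is $O(|y-x|^j)$ as $y\to x$, for every $j$. An answer may thus contain the value, the whole subdifferential, second subderivatives, and all Taylor expansions that exist.

An *algorithm* chooses each query $x_N$ measurably from the earlier answers and, if it is randomized, a random seed. Its *R-linear factor* on $f$ is

$$\mathcal R(f):=\limsup_{N\to\infty}\Big(\min_{j\le N}f(x_j)-\min f\Big)^{1/N}\in[0,1].$$

Convergence is R-superlinear when $\mathcal R(f)=0$.

## 3. A model function.

Fix $\theta\in(0,1)$ and set $\vartheta:=\theta/40$. Let $\tau\le1$ be a power of $2$.

The hidden parameter is a tuple $\ell=(\ell_0,\dots,\ell_k)$ of affine functions on $\mathbb R^d$. Its *coordinates* $\ell_i(e_l)$, $0\le l\le d$, are independent and uniform on $[0,1)$. Let $p$ be the average of the gradients $\nabla\ell_i$.

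The variables are $z,\zeta\in\mathbb R^d$, with $|z|<1$, and $\eta\in\mathbb R^{k+1}$. Define

$$Y_i:=\eta_i+\ell_i(z),\qquad T_i:=Y_i-\frac1{k+1}\sum_jY_j,$$

$$Y:=\max_iY_i,\qquad T:=\max_iT_i,\qquad Z:=|\zeta-p|.$$

Since $\sum_i(Y-Y_i)=(k+1)T$, we have

$$T\le\max_iY_i-\min_iY_i\le(k+1)T. \tag{3.1}$$

We construct an approximation of $Y$ that involves $\ell$ only through rounded numbers, except where $T$ or $Z$ is $O(\tau)$.

### 3.1. Definition and active pieces.

Put $C_0:=d+1$. We use two kinds of rounding.

First, let $\ell^r$ be obtained by rounding all coordinates down to multiples of $r$, and let $p^r$ be its average gradient. Then

$$|\ell_i(z)|<C_0,\qquad|\ell_i^r(z)-\ell_i(z)|\le C_0r,\qquad|p^r-p|\le C_0r.$$

Second, fix a $C^\infty$ function $\pi\ge0$, compactly supported in $(-1,1)^d$, whose integer translates sum to $1$. For $0<s\le C_0$ and $s':=s/C_0$, put

$$R_s\ell_i(z):=\sum_{\nu\in\mathbb Z^d}\pi(z/s'-\nu)\,s'\lfloor\ell_i(s'\nu)/s'\rfloor .$$

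For $s>C_0$ put $R_s\ell_i:=0$. In both cases $|R_s\ell_i-\ell_i|\le s$ and $|\nabla R_s\ell_i|\le C$ on the unit ball.

The germ of $R_s\ell_i$ at $z$ is determined by at most $2^d$ of the integers $\lfloor\ell_i(s'\nu)/s'\rfloor$. Each of them is within $C_0$ of $\ell_i(z)/s'$, and its node satisfies $|s'\nu|\le C_0$.

Let $T_{i,r}$ be $T_i$ with every $\ell_j$ replaced by $R_{r/40}\ell_j$. Thus $|T_{i,r}-T_i|\le r/20$.

The *model function* $\Phi(z,\zeta,\eta)$ is the supremum, over $0\le i\le k$ and $r\in\{\tau,2\tau,4\tau,\dots\}$, of the following $C^1$ pieces:

$$\begin{aligned}
&\text{(P0)}&&\eta_i-C_0,\\
&\text{(P1)}&&\eta_i+\ell_i^r(z)-2C_0\big(r+|\zeta-p^r|^2/r\big),\\
&\text{(P2)}&&\eta_i+R_{\vartheta r}\ell_i(z)-\vartheta\big(2r+T_{i,r}^2/r\big),\\
&\text{(P3)}&&Y_i-\vartheta T_i^2/\tau,\\
&\text{(P4)}&&Y_i-(\max\{Z-\tau,0\})^2/\tau .
\end{aligned}$$

A piece is *active* at a point if it equals $\Phi$ there.

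**LEMMA 3.1.** *Every piece with index $i$ is at most $Y_i$, and $\Phi$ is the maximum of finitely many pieces. For some $C_1\ge1$ the following hold.*

(i) *$0\le Y-\Phi\le\min\{5\vartheta T,\,2C_0,\,CZ\}$, and $\Phi=Y$ where $Z\le\tau$.*

(ii) *An active piece with index $i$ has $Y-Y_i\le5\vartheta T$, and hence $T_i\ge\frac78T$. According to its type, it also satisfies*

$$\text{(P1): }Z\le C_1r;\quad\text{(P2): }T/20\le r\le5T;\quad\text{(P3): }T\le7\tau;\quad\text{(P4): }Z\le C_1\tau .$$

(iii) *An active piece $\phi$ with index $i$ satisfies*

$$\frac{\partial\phi}{\partial\eta_j}=(1-\kappa)\delta_{ij}+\frac{\kappa}{k+1},\qquad|\nabla_z\phi|+|\nabla_\zeta\phi|+|\phi-\eta^\top\nabla_\eta\phi|\le C,$$

*where $0\le\kappa\le20\vartheta\le\frac12$, and $\kappa=0$ unless $\vartheta T\le C$.*

(iv) *Where $T=0$, the gradients of the active pieces are exactly $\nabla Y_0,\dots,\nabla Y_k$.*

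*Proof.* Call $Y_i-\phi$ the gap of a piece $\phi$ with index $i$. The gap of (P0) lies in $(0,2C_0)$. The gaps of (P1) and (P2) lie, respectively, in

$$[C_0r,3C_0r]+2C_0|\zeta-p^r|^2/r\qquad\text{and}\qquad\vartheta\big([r,3r]+T_{i,r}^2/r\big). \tag{3.2}$$

So all gaps are nonnegative, and the pieces with large $r$ lie everywhere below (P0).

For (i), take $i$ with $Y_i=Y$. If $T<\tau$, then (P3) has gap at most $\vartheta T$. Otherwise choose $r\in(T/2,T]$. The gap of (P2) is then at most $\vartheta(3r+(T+r/20)^2/r)\le5\vartheta T$. If $Z\le\tau$, then (P4) has gap zero. Otherwise (P1) with $r\in(Z/2,Z]$ has gap at most $CZ$. The bound $2C_0$ comes from (P0).

For an active piece, $Y-\Phi$ is the sum of $Y-Y_i$ and the gap. Both therefore obey the bounds in (i). This gives the first assertion of (ii). We now go through the types.

For (P1), (3.2) gives $|\zeta-p^r|^2\le CZr$. Hence $Z\le\sqrt{CZr}+C_0r$, so $Z\le C_1r$ and $|\zeta-p^r|\le Cr$. For (P4), $(\max\{Z-\tau,0\})^2\le CZ\tau$ gives $Z\le C_1\tau$. In both cases the $\zeta$-gradient is bounded. These two types and (P0) have $\kappa=0$.

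For (P2), we have $r+T_{i,r}^2/r\le5T$. Thus $r\le5T$ and $T_{i,r}\ge\frac78T-\frac14T\ge T/2$. It follows that $r\ge T/20$ and that $\kappa=2\vartheta T_{i,r}/r$ lies in $[0,20\vartheta]$. Also $\vartheta r\le2C_0$, so $\vartheta T\le40C_0$.

For (P3), $T_i^2\le5\tau T$ and $T_i\ge\frac78T$ give $T\le7\tau$. Hence $\kappa=2\vartheta T_i/\tau$ lies in $[0,14\vartheta]$.

These bounds on $\kappa$ also bound the $z$-gradients. Moreover, $|\phi-\eta_i|\le3C_0$, so

$$|\phi-\eta^\top\nabla_\eta\phi|\le3C_0+\kappa(T+2C_0)\le C.$$

This proves (ii) and (iii).

Finally, where $T=0$ the active pieces are those with gap zero. They are all the pieces (P3) and, if $Z\le\tau$, the pieces (P4). This gives (iv). ∎

### 3.2. The information in one query.

A *box* is a product $\Omega=\Omega_0\times\dots\times\Omega_k$ of positive volume in the parameter cube, where $\Omega_i$ is defined by finitely many conditions

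$$\ell_i(z')\in\text{an interval},\qquad|z'|\le C_0 .$$

Conditioned on a box, the $\ell_i$ are independent and uniform on convex sets. We use two properties of boxes.

**(B1)** If an affine functional has oscillation $b>0$ on $\Omega_i$, then it falls in a given interval of length $s$ with probability at most $(d+1)s/b$.

To see this, take a section of $\Omega_i$ by a level set, and form the cones over it from a maximizer and a minimizer in the closure. Their volumes show that the density of the functional is at most $(d+1)/b$.

**(B2)** If $\delta$ is the diameter of $\{\nabla\ell_i:\ell_i\in\Omega_i\}$, then $\operatorname{diam}\Omega_i\le C\delta$.

Indeed, let $\lambda,\lambda'\in\Omega_i$ and suppose $b:=|\lambda(0)-\lambda'(0)|>C_0\delta$. Then $|\lambda-\lambda'|\ge b-C_0\delta$ on the ball $|z'|\le C_0$. For $|g|\le(b-C_0\delta)/(2C_0)$, the function $\frac12(\lambda+\lambda')+g^\top(\cdot)$ lies between $\lambda$ and $\lambda'$ on that ball, so it belongs to $\Omega_i$. Hence $\delta\ge(b-C_0\delta)/C_0$, that is, $b\le2C_0\delta$.

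Call a query $(z,\zeta,\eta)$ *exposing* for $\ell$ if $T\le7\tau$ or $Z\le C_1\tau$. By Lemma 3.1(ii), only types (P0)–(P2) can be active at other queries.

**LEMMA 3.2.** *There is $C_2\ge1$ with the following property. Given a box $\Omega$ and a query, $\Omega$ can be partitioned, up to a null set, into countably many boxes so that*

(i) *within each part, the germ of $\Phi$ at the query is the same for all $\ell$ for which the query is not exposing;*

(ii) *the entropy of the partition, under the uniform law on $\Omega$, is at most $\log(C_2/\theta)$.*

*Proof.* We disclose information in four steps. Each step partitions the current box into boxes, and the conditional entropies add.

The first two steps stop at a random depth $j\ge0$. In each, there are at most $C^{j+1}$ outcomes of depth $j$, and we shall check that the depth is at least $j$ with probability at most $C2^{-j}$. The depth then has bounded mean and bounded entropy, so the step has entropy at most $C$.

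*Step 1.* Let $s_0$ be the least power of $2$ that is at least $\max_i\operatorname{diam}\Omega_i$. Disclose $\ell^s$ for $s=s_0,s_0/2,\dots$, and stop when $|\zeta-p^s|\ge(C_0+C_1)s$. The last rounding determines the earlier ones, so each outcome defines a box.

Depth at least $j\ge1$ forces $Z\le C2^{-j}s_0$. By (B2), for some $i$ and some unit vector $e$, the functional $e^\top\nabla\ell_i$ has oscillation at least $s_0/C$. Conditioning on the other factors and using (B1) gives the required tail bound.

At termination $Z\ge C_1s$. Every active piece (P1) therefore has $r\ge s$, and all such pieces are now known.

*Step 2.* Let $r_0$ be the least power of $2$ that is at least the largest oscillation of the numbers $Y_i$ on the current box. Disclose all the integers $\lfloor Y_i/r'\rfloor$ for $r'=r_0,r_0/2,\dots$, and stop when the largest and smallest differ by some $b\ge2$.

Depth at least $j\ge1$ forces all the $Y_i$ to lie within $2^{2-j}r_0$ of one another. Since $k\ge1$, the tail bound follows from (B1), applied to the $Y_i$ of largest oscillation with the other factors fixed.

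Put $S:=br'$. Each $Y_i$ is now confined to an interval of length at most $S$, and (3.1) gives

$$\frac{S}{2(k+1)}\le T\le2S. \tag{3.3}$$

*Step 3.* Put $J_i:=\lfloor Y_i/(\vartheta S)\rfloor$ and $J:=\max_iJ_i$. Disclose $\max\{J_i,J-11\}$ for every $i$. An outcome determines $J$ and amounts to one interval condition on each $Y_i$, so it defines a box. There are at most $(2+1/\vartheta)12^{k+1}$ outcomes.

Let $\mathcal I:=\{i:J_i\ge J-10\}$. By Lemma 3.1(ii) and (3.3), $\mathcal I$ contains the index of every active piece. For $i\in\mathcal I$, the number $Y_i$ is now known to within $\vartheta S$.

*Step 4.* For each power of two $r$ in $[S/(40(k+1)),10S]$, disclose the integers that determine the germs at $z$ of $R_{r/40}\ell_j$ for all $j$, and of $R_{\vartheta r}\ell_i$ for $i\in\mathcal I$. There are at most $C$ such integers. By Steps 2 and 3, each has at most $C$ possible values.

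By Lemma 3.1(ii) and (3.3), the pieces (P2) whose germs are now known include all the active ones. If the query is not exposing, the germ of $\Phi$ is therefore the maximum of the known germs. This proves (i). The total entropy is at most $\log(1/\vartheta)+C$, which proves (ii). ∎

### 3.3. Sequences of queries.

A *strategy* chooses each query deterministically from the germs of $\Phi$ at the earlier queries. Put $c:=1/(2\mathrm eC_2)$ and, for a given $N$, let

$$\varepsilon:=(c\theta)^{\omega N},\qquad\text{so that}\qquad\varepsilon^{1+d/2}=(c\theta)^{N/(k+1)}.$$

A query is a *hit* if it is exposing, or if both $T\le\varepsilon$ and $Z\le\sqrt\varepsilon$.

**LEMMA 3.3.** *There are $\delta_0>0$ and $N_0$, depending only on $d,k,\theta$, with the following property. If $N\ge N_0$ and $\tau\le\varepsilon^{1+d/2}$, then every strategy makes no hit in its first $N$ queries with probability at least $\delta_0$.*

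*Proof.* We simulate the strategy, starting from the whole cube $\Omega^0$. At query $j$, partition $\Omega^{j-1}$ by Lemma 3.2 and let $\Omega^j$ be the part containing $\ell$. Answer with the common germ of that part, or with any fixed germ if the query is exposing throughout the part.

The simulated query $j$ is determined by $\Omega^0,\dots,\Omega^{j-1}$. Given these, $\ell$ is uniform on $\Omega^{j-1}$. If the simulated run has no hit, it coincides with the true run.

By Lemma 3.2, $\mathbb E[-\log\operatorname{vol}\Omega^N]\le N\log(C_2/\theta)$. Markov's inequality gives

$$\mathbb P\big(\operatorname{vol}\Omega^N\ge(2c\theta)^N\big)\ge\frac1{1+\log(C_2/\theta)}=:2\delta_0 .$$

Suppose $\operatorname{vol}\Omega^{j-1}\ge(2c\theta)^N$. Then some factor $\Omega_i^{j-1}$ has volume at least $(2c\theta)^{N/(k+1)}$. Fix the other affine functions and describe $\ell_i$ by the pair $(\ell_i(z),\nabla\ell_i)$. This change of coordinates preserves volume, and the pair ranges over a bounded set.

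By (3.1), a bound $T\le s$ confines $\ell_i(z)$ to an interval of length $Cs$. A bound $Z\le s$ confines $\nabla\ell_i$ to a ball of radius $Cs$. The $\ell_i$ that produce a hit thus fill a volume at most

$$C(\tau+\tau^d+\varepsilon^{1+d/2})\le C(c\theta)^{N/(k+1)}.$$

So query $j$ is a hit with conditional probability at most $C2^{-N/(k+1)}$.

Since the boxes decrease, the probability of no hit is at least $2\delta_0-CN2^{-N/(k+1)}$. This exceeds $\delta_0$ for large $N$. ∎

## 4. Specific functions with `pdg` structure; the lower bound.

### 4.1. Construction.

Identify $\mathbb R^n$ isometrically with $\mathbb R^d\times W$, where $W:=\{v\in\mathbb R^{k+1}:\sum_{i=0}^kv_i=0\}$. We write $x=(u,v)$. These are fixed coordinates, which need not be the $\mathcal{VU}$-components at the minimizer.

Fix a $C^\infty$ function $\beta:\mathbb R^d\to[0,1]$ that is positive exactly on $\{|z|<1\}$ and equals $1$ on $\{|z|\le\frac12\}$. Start with a sufficiently small $w_1>0$. For $m=1,2,\dots$, choose successively:

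- $\rho_m:=w_m^{m+2}$;
- an integer $N_m\ge\max\{N_0,\,m\log(1/\rho_m)\}$, and $\varepsilon_m:=(c\theta)^{\omega N_m}$;
- a power of two $\tau_m\le\varepsilon_m^{1+d/2}$;
- $w_{m+1}:=\rho_m\tau_m/2$.

Put $u^0:=0$, $f_i^0(u,v):=\frac12|u|^2+v_i$, and $f^0:=F^0:=\max_if_i^0$.

At stage $m$, draw a new independent parameter $\ell$, and let $\Phi_m$ be its model function with $\tau=\tau_m$. Set

$$B_m:=\{u:|u-u^{m-1}|<w_m\},\qquad z:=\frac{u-u^{m-1}}{w_m},\qquad h_m(u):=\rho_mw_m\beta(z),$$

$$f_i^m:=f_i^{m-1}+h_m\,\ell_i(z),\qquad F^m:=\max_if_i^m,\qquad u^m:=u^{m-1}-\rho_mp .$$

Let $f^m:=f^{m-1}$ for $u\notin B_m$. For $u\in B_m$, let

$$f^m(x):=h_m(u)\,\Phi_m(z,\zeta,\eta),\qquad\zeta:=\frac{u^{m-1}-u}{\rho_m},\qquad\eta_i:=\frac{f_i^{m-1}(x)}{h_m(u)}. \tag{4.1}$$

Under this substitution $h_mY_i=f_i^m$ and $Z=|u-u^m|/\rho_m$. The ball $|u-u^m|\le\rho_m$ lies in $\{|z|\le\frac12\}$, and Lemma 3.1(i) gives

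$$f^m=F^m\quad\text{when }|u-u^m|\le2w_{m+1}. \tag{4.2}$$

The balls $B_m$ shrink to a point $\bar u$, and $|\bar u-u^m|\le2\sqrt d\,\rho_{m+1}\le w_{m+1}/2$. Consequently,

$$|u-u^m|\le2|u-\bar u|\quad\text{for }u\notin B_{m+1}. \tag{4.3}$$

For each fixed $j$, the $C^j$ norm of $f_i^m-f_i^{m-1}$ is $O(w_m^{m+3-j})$. Hence $f_i^m$ converges, with all derivatives, to a function

$$f_i(u,v)=a_i(u)+v_i,\qquad a_i\in C^\infty,\qquad\nabla^2a_i\succeq\tfrac12I,$$

where the last property holds because $w_1$ is small. Define

$$F:=\max_if_i,\qquad a:=\frac1{k+1}\sum_ia_i,\qquad t:=F-a\ge0,\qquad\mathcal M:=\{t=0\}.$$

The set $\mathcal M=\{f_0=\dots=f_k\}$ is a smooth graph over $\mathbb R^d$. Let $\bar x$ be its point over $\bar u$.

By induction, the average of the $f_i^m$ equals $\frac12|u-u^m|^2$ plus a constant on $\{|z|\le\frac12\}$. Passing to the limit gives $\nabla a(\bar u)=0$. Thus $\bar x$ is the unique minimizer of the convex function $F$.

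Finally, define $f:=f^m$ for $u\notin B_{m+1}$, and $f:=F$ for $u=\bar u$. On the shell $u\in B_m\setminus B_{m+1}$ we have $f_i=f_i^m$ and $t=h_mT$. So Lemma 3.1(i) and (4.3) give, on that shell,

$$0\le F-f\le\min\{5\vartheta t,\;Ch_m,\;Cw_m|u-\bar u|\}. \tag{4.4}$$

Off the shells $f=F$. In particular, at every point,

$$f\ge(1-5\vartheta)F+5\vartheta a\ge f(\bar x)+\tfrac14|u-\bar u|^2+\tfrac12t. \tag{4.5}$$

### 4.2. Verification of the structure.

**LEMMA 4.1.** *For every choice of the parameters, the following hold.*

(i) *$f$ is locally Lipschitz and regular everywhere. On $\mathcal M$ we have $f=F$ and $\bar\partial f=\bar\partial F$.*

(ii) *Off $\mathcal M$, every subgradient of $f$ has norm at least $1/(8k)$. Hence $\bar x$ is the only Clarke stationary point of $f$.*

(iii) *$f\in\mathcal F_\theta$, with primal functions $f_0,\dots,f_k$.*

*Proof.* Let $\Sigma$ be the closed null set of points with $u=\bar u$ or with $u$ on the boundary of some $B_m$. Off $\Sigma$, the function $f$ is locally a finite maximum of $C^1$ functions. It is therefore regular there, and its subdifferential is the convex hull of the active gradients. On $\mathcal M\setminus\Sigma$ this hull is $\bar\partial F$, by Lemma 3.1(iv).

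Differentiate (4.1) and use Lemma 3.1(iii), together with $\rho_m\le w_m$. On the $m$th shell, an active piece with index $i$ has gradient

$$(1-\kappa)\nabla f_i+\kappa\nabla a+(\xi,0),\qquad|\xi|\le C\big(|\nabla h_m|+h_m/\rho_m\big)\le Cw_m. \tag{4.6}$$

Here the coefficient of $\nabla h_m$ is controlled by the bound on $\phi-\eta^\top\nabla_\eta\phi$. Moreover, $f_i\ge f$ at the point in question, and $\kappa=0$ unless $\vartheta t\le Ch_m$.

By (4.2) and (4.4), at each $x\in\Sigma$ we have

$$f(y)-F(y)=o(|y-x|)\quad\text{as }y\to x. \tag{4.7}$$

Thus $f$ is continuous. The gradients (4.6) are bounded on bounded sets, and a segment not parallel to $W$ meets $\Sigma$ in a countable set. The mean value inequality along such segments, together with continuity, shows that $f$ is locally Lipschitz.

Now let $x\in\Sigma$, and consider a limit of gradients of $f$ at points $y\notin\Sigma$ tending to $x$. We claim that it lies in $\bar\partial F(x)$. This is clear if $f=F$ near these points.

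Otherwise, by (4.2), the points either approach the outer boundary of one shell or lie in shells with $m\to\infty$. In both cases $h_m\to0$ and $\xi\to0$ in (4.6). Along a subsequence the index $i$ is fixed, and $f_i\ge f$ gives $f_i(x)=F(x)$. If $x\notin\mathcal M$, then eventually $\kappa=0$. If $x\in\mathcal M$, then $\nabla a(x)\in\bar\partial F(x)$. This proves the claim.

By [3, Theorem 2.5.1], $\bar\partial f(x)\subseteq\bar\partial F(x)$. In view of (4.7), the Clarke directional derivative satisfies

$$f^\circ(x;\cdot)\le F'(x;\cdot)=f'(x;\cdot)\le f^\circ(x;\cdot).$$

So $f$ is regular at $x$, and

$$\bar\partial f=\bar\partial F\quad\text{on }\Sigma. \tag{4.8}$$

This proves (i).

For (ii), let $x\notin\mathcal M$ and $b:=(f_i(x)-a(u))_{i=0}^k\in W$. Then $|b|\le2kt$. By (4.6) and Lemma 3.1(ii), the inner product of an active gradient with $(0,b)$ is $(1-\kappa)b_i\ge t/4$. The same bound holds for subgradients of $F$, which covers $\Sigma$ and the points with $u\notin B_1$. Hence all subgradients at $x$ have norm at least $1/(8k)$. By (i), a stationary point of $f$ on $\mathcal M$ minimizes $F$, so it is $\bar x$.

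For (iii), take $m_1=k$, $m_2=0$, the unit simplex as $\Delta$, and the part of $\mathcal M$ in a ball about $\bar x$ as $\mathcal P$. By (i), this is a `pdg` structure. The gradients $\nabla f_i$ are affinely independent, so $\dim\mathcal V=k$ and $K=\{0,\dots,k\}$ satisfies (A1). By (4.5), $\bar x$ is a global minimizer.

The gradients $\nabla f_i(\bar x)$ average to zero, so $0\in\operatorname{ri}\bar\partial f(\bar x)$. On the graph $\mathcal M$ we have $f=a$, with $\nabla a(\bar u)=0$ and $\nabla^2a\succ0$. Hence $\bar H_K\succ0$, and (A2) holds.

Finally, let $g\in(1-\theta)\bar\partial f(\bar x)$. For $y\in\mathcal M$ near $\bar x$, let $\alpha_i(y)$ be the barycentric coordinates of $g$ with respect to the $\mathcal V$-projections of the $\nabla f_i(y)$. They are continuous in $y$, and $\alpha_i(\bar x)\ge\theta/(k+1)>5\vartheta/(k+1)$. For $y$ close to $\bar x$, therefore,

$$\sum_i\alpha_i(y)f_i\le(1-5\vartheta)F+5\vartheta a\le f .$$

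The left side is convex, equals $f$ at $y$, and has gradient at $y$ with $\mathcal V$-projection $g$. This gives (2.1), so $g\in G_K$ and (A3) holds. ∎

### 4.3. The lower bound.

**THEOREM 4.2.** *Let $d,k\ge1$ and $0<\theta<1$, and let $f\in\mathcal F_\theta$ be the random function of Section 4.1. For every oracle and every deterministic or randomized algorithm as in Section 2.3, almost surely*

$$\mathcal R(f)\ge(c\theta)^{2/((k+1)(d+2))}.$$

*Proof.* Fix the seed and the parameters of the stages before $m$, and run the algorithm on $f^m$ for $N_m$ queries.

A query with $u\notin B_m$ receives the answer it would receive for $f^{m-1}$, which is already determined. This is clear outside the closure of $B_m$. On the boundary, $f^m-f^{m-1}=O(h_m)$ vanishes to infinite order, and the subdifferentials agree by (4.2) and (4.8).

A query with $u\in B_m$ corresponds, through (4.1), to a query of $\Phi_m$. The substitution does not involve the parameter of stage $m$, so the answer is determined by the germ of $\Phi_m$. The run thus defines a strategy.

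Let $E_m$ be the event that this run makes no hit. It depends only on the seed and the first $m$ stages. By Lemma 3.3, its conditional probability given the seed and the earlier stages is at least $\delta_0$. Hence almost surely infinitely many $E_m$ occur.

On $E_m$, all the queries satisfy $|u-u^m|>\rho_m\tau_m=2w_{m+1}$. So $f=f^m$ near them, and they are also the first $N_m$ queries of the run on $f$.

Suppose one of them had $f(x)-f(\bar x)\le\rho_m^2\varepsilon_m/16$. By (4.5) and (4.3),

$$|u-u^m|\le\rho_m\sqrt{\varepsilon_m}\qquad\text{and}\qquad t\le\rho_m^2\varepsilon_m/8 .$$

Then $h_m(u)=\rho_mw_m$, $Z\le\sqrt{\varepsilon_m}$, and $T\le\varepsilon_m$. The query would be a hit, which is excluded. Therefore, on $E_m$,

$$\Big(\min_{j\le N_m}f(x_j)-f(\bar x)\Big)^{1/N_m}\ge(\rho_m^2/16)^{1/N_m}(c\theta)^\omega .$$

The first factor on the right tends to $1$, because $N_m\ge m\log(1/\rho_m)$. ∎

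**Remark 4.3.** These functions are even prox-regular at $\bar x$ for the subgradient $0$. Let $(x,g)$ be a point of the graph of $\bar\partial f$ near $(\bar x,0)$. By Lemma 4.1, $x\in\mathcal M$ and $g=\sum_i\alpha_i\nabla f_i(x)$ with nearly equal weights. The convex minorant $\sum_i\alpha_if_i$ then gives $f(y)\ge f(x)+g^\top(y-x)$ for all $y$. Adding this customary hypothesis therefore does not restore superlinear convergence.

## 5. A matching algorithm.

We now show that the exponent in Theorem 4.2 is exact. A $\mathcal V$-step will use $k+1$ function values to gain a factor of order $\theta$ in locating the graph of $f$ over the manifold. A cycle of $d+2$ such steps will gain a factor of order $\theta^2$ in function value.

### 5.1. The $\mathcal V$-step.

**LEMMA 5.1.** *Let $f\in\mathcal F_\theta$ with $0<\theta<\frac12$, and put $D:=\bar\partial f(\bar x)$. As $x,y\to\bar x$ with $y\in\mathcal M_K$,*

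$$|f(x)-f(y)-\sigma_D(x-y)|\le2\theta\,\sigma_D(x-y)+o(|x-y|).$$

*Proof.* Write $x=\chi(u)+e$ with $e\in\mathcal V$. Since $0\in\operatorname{ri}D$, some polytope contains $(1-2\theta)D$ and lies in $(1-\frac32\theta)D\subseteq G_K$. Applying (2.1) to its finitely many vertices gives the left inequality in

$$(1-2\theta)\sigma_D(e)\le f(x)-f(\chi(u))\le\sigma_D(e)+o(|e|).$$

The right inequality follows from the mean value theorem [3, Theorem 2.3.7] and the outer semicontinuity of $\bar\partial f$.

The derivatives of $f\circ\chi$ and $v_K$ vanish at $0$. Hence $f(\chi(u))-f(y)$ and the $\mathcal V$-component of $\chi(u)-y$ are both $o(|x-y|)$. Since $\sigma_D$ depends only on $\mathcal V$-components, the result follows. ∎

Let $\mathcal D$ be the family of compact convex subsets of $\{g\in\mathbb R^k:|g|\le6k\}$ that contain a ball of radius $1$.

**LEMMA 5.2.** *There is $C_3\ge1$ with the following property. Each $D\in\mathcal D$ admits points $y_0,\dots,y_k$ of norm at most $C_3$ such that the map*

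$$\Psi(z,s):=\big(s+\sigma_D(y_i-z)\big)_{i=0}^k,\qquad(z,s)\in\mathbb R^k\times\mathbb R,$$

*satisfies $|\xi-\xi'|\le C_3|\Psi(\xi)-\Psi(\xi')|$ on the closed unit ball of $\mathbb R^{k+1}$.*

*Proof.* The set $D$ is the closed convex hull of its exposed points. So it has affinely independent exposed points $g_0,\dots,g_k$, exposed by some vectors $y_0,\dots,y_k$. Choose $\delta>0$ so that the matrices with rows $(-\tilde g_i^\top,1)$, where $|\tilde g_i-g_i|\le\delta$, have uniformly bounded inverses.

If $D'$ is close to $D$ and $y$ is close to $y_i$, then all maximizers of $g^\top y$ over $D'$ lie within $\delta$ of $g_i$. These maximizers are the subgradients of $\sigma_{D'}$ at $y$. After multiplying the $y_i$ by a large number, the statement holds whenever $|y-y_i|\le1$.

The mean value theorem now gives the required inequality, with one constant, for all $D'$ near $D$. Since $\mathcal D$ is compact in the Hausdorff metric, finitely many such neighborhoods cover it. ∎

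Set

$$\gamma:=24k\sqrt{k+1}\,C_3(C_3+1)\,\theta,\qquad C_4:=6\sqrt d+5,\qquad q:=3C_4\gamma .$$

Until the proof of Theorem 5.4, assume that $0<q\le\frac12$ and $f\in\mathcal F_\theta$.

We choose linear coordinates $x=U'u+V'v$, with $u\in\mathbb R^d$ and $v\in\mathbb R^k$. If the range of $V'$ is complementary to $\mathcal U$, then $\mathcal M_K$ is locally a $C^2$ graph $v=v(u)$. Let $\bar u$ be the $u$-coordinate of $\bar x$, and put

$$L(u):=f(u,v(u)),\qquad A(u):=(v(u),L(u))\in\mathbb R^{k+1}.$$

First take $U'$ and $V'$ to be bases of $\mathcal U$ and $\mathcal V$. By (A2) we can arrange that $\nabla^2L(\bar u)=I$. By John's ellipsoid theorem we can arrange that $V'^\top\bar\partial f(\bar x)$ lies between concentric balls of radii $2$ and $2k$. This set contains $0$, so its elements have norm at most $4k$.

Next perturb $U'$ and $V'$ slightly to make them rational. We keep $\|\nabla^2L(\bar u)-I\|\le\gamma/4$. The set $V'^\top\bar\partial f(\bar x)$ still contains a ball of radius $\frac32$, and its elements have norm at most $5k$. Choose a rational polytope $D\in\mathcal D$ within Hausdorff distance $\theta$ of it. Lemma 5.1 gives, near $\bar x$,

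$$|f(u,v)-L(u)-\sigma_D(v-v(u))|\le12k\theta\,|v-v(u)|. \tag{5.1}$$

Finally, choose a rational quadratic map $Q:\mathbb R^d\to\mathbb R^{k+1}$, with last component $\frac12|u|^2$, such that the second derivative of $B:=A-Q$ has norm at most $\gamma$ near $\bar u$.

A **$\mathcal V$-step** at $u$, with estimate $(\hat v,\hat L)$ and radius $r$, evaluates the $k+1$ numbers

$$b_i:=\big(f(u,\hat v+ry_i)-\hat L\big)/r,$$

where the $y_i$ come from Lemma 5.2. It returns $(\hat v,\hat L)+r\hat\xi$, where $\hat\xi$ minimizes $|\Psi(\cdot)-b|$ over the closed unit ball.

Suppose $A(u)=(\hat v,\hat L)+r\xi$ with $|\xi|\le1$, and (5.1) holds at the points evaluated. Then $|\Psi(\xi)-b|\le12k\sqrt{k+1}(C_3+1)\theta$, and Lemma 5.2 gives $|\hat\xi-\xi|\le\gamma$. Thus *a $\mathcal V$-step reduces the error bound for $A(u)$ from $r$ to $\gamma r$.*

### 5.2. Cycles.

Choose a rational $\rho_0>0$ so small that (5.1) and the bound on $B$ hold for $|u-\bar u|\le3\rho_0$ and $|v-v(u)|\le(C_3+1)\rho_0^2$. In this section $\rho_j:=q^j\rho_0$.

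Cycle $j$ starts with a point $u_j$ and an affine map $E_j$ satisfying

$$|u_j-\bar u|\le\rho_j,\qquad|E_j(u)-B(u)|\le\rho_j^2\quad\text{for }|u-u_j|\le\rho_j. \tag{5.2}$$

Since $\gamma\le1$, rational $u_0$ and $E_0$ with this property exist. The cycle has three parts.

1. At each point $u_j+\rho_je_l$, $0\le l\le d$, make a $\mathcal V$-step with estimate $Q+E_j$ and radius $\rho_j^2$. Let $E'$ be the affine map for which $Q+E'$ interpolates the results.
2. Let $u_{j+1}$ minimize the last component of $Q+E'$.
3. At $u_{j+1}$, make a $\mathcal V$-step with estimate $Q+E'$ and radius $C_4\gamma\rho_j^2$. Obtain $E_{j+1}$ by adding a constant to $E'$ so that $(Q+E_{j+1})(u_{j+1})$ is the result.

**LEMMA 5.3.** *Property (5.2) holds for all $j$. Cycle $j$ uses $(k+1)(d+2)$ function values, and each is at most $f(\bar x)+C_5\rho_j^2$.*

*Proof.* Assume (5.2) for $j$, and write $\rho=\rho_j$. At the interpolation nodes, $E'$ is within $\gamma\rho^2$ of $B$. It is therefore within $\frac32\gamma\rho^2$ of the linearization of $B$ at $u_j$, so $\|JE'-JB(u_j)\|\le3\sqrt d\,\gamma\rho$. It follows that

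$$\|JE'-JB(u)\|\le C_4\gamma\rho,\qquad|E'(u)-B(u)|\le C_4\gamma\rho^2\qquad\text{for }|u-u_j|\le2\rho. \tag{5.3}$$

The point $-u_{j+1}$ is the gradient of the last component of $E'$. Since $\nabla L(\bar u)=0$, the point $-\bar u$ is the gradient at $\bar u$ of the last component of $B$. By (5.3), $|u_{j+1}-\bar u|\le C_4\gamma\rho\le q\rho$. In particular $|u_{j+1}-u_j|\le2\rho$, so the radius in part 3 is valid.

For $|u-u_{j+1}|\le q\rho$, Taylor's theorem now gives

$$|E_{j+1}(u)-B(u)|\le C_4\gamma^2\rho^2+C_4\gamma q\rho^2+\tfrac12\gamma q^2\rho^2\le\big(\tfrac19+\tfrac13+\tfrac12\big)q^2\rho^2\le\rho_{j+1}^2 .$$

This is (5.2) for $j+1$.

Every point evaluated in the cycle has $|u-\bar u|\le2\rho$ and $|v-v(u)|\le(C_3+1)\rho^2$. The bound on its value follows from (5.1) and $\|\nabla^2L\|\le2$. ∎

### 5.3. Removing the starting data.

The cycles use finitely many rational numbers that depend on $f$. The next proof shows that these need not be supplied.

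**THEOREM 5.4.** *Let $d,k\ge1$ and $0\le\theta<1$. There is a deterministic algorithm, depending only on $d,k,\theta$ and using only function values, such that*

$$\mathcal R(f)\le(C\theta)^{2/((k+1)(d+2))}\quad\text{for every }f\in\mathcal F_\theta .$$

*Proof.* Suppose first that $\theta>0$. If $q>\frac12$, the assertion holds trivially once $C$ is large enough, because $\mathcal R\le1$. So let $q\le\frac12$.

Enumerate all rational tuples $(U',V',D,Q,\rho_0,u_0,E_0)$ of the form used above. The cycles can be executed with any of them, whether or not it suits $f$. Try the tuples in turn.

While running a tuple, let $\mu_j$ be the first value obtained in cycle $j$. After cycle $i^2$, also evaluate $f$ at the $i$th point of a fixed dense sequence in $\mathbb R^n$. Abandon the tuple as soon as any value obtained so far is less than $\mu_j-C_5\rho_j^2$ for some completed cycle $j$.

By Lemma 5.3, the tuple chosen for $f$ in Sections 5.1 and 5.2 is never abandoned. So after finitely many calls the algorithm stays with one tuple forever. For that tuple, density and continuity give

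$$\mu_j-\min f\le C_5\rho_0^2q^{2j}\quad\text{for all }j.$$

Cycle $j$ ends after $(k+1)(d+2)j+o(j)$ calls. Hence $\mathcal R(f)\le q^\omega$, as required.

For $\theta=0$, interleave the algorithms for $\theta_l:=\exp(-4^l)$, $l\ge1$. Give the $l$th one the calls whose number is an odd multiple of $2^{l-1}$. Since $\mathcal F_0\subseteq\mathcal F_{\theta_l}$, we obtain $\mathcal R(f)\le(C\theta_l)^{\omega2^{-l}}$ for every $l$. The right side tends to $0$. ∎

**COROLLARY 5.5.** *Let $d,k\ge1$ and $0\le\theta<1$, and fix an oracle as in Section 2.3 whose answers include the function value. Some algorithm converges R-superlinearly on every member of $\mathcal F_\theta$ if and only if $\theta=0$.*

## 6. Conclusion.

Theorem 4.2 shows that the second-order expansions, epi-derivative formulas and partial smoothness of [12] do not by themselves allow superlinear black-box minimization. This remains so with convex $C^\infty$ primal functions, a unique stationary point, and an arbitrarily small positive bound on the defect. Theorem 5.4 shows that defect zero, and in particular a nonconvex fast track, is enough under (A1) and (A2).

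The exponent in (1.1) has a direct meaning. To reach accuracy $\varepsilon$ on the model problem, an algorithm must in effect learn $k+1$ affine functions, each with one value to accuracy $\varepsilon$ and $d$ slopes to accuracy $\sqrt\varepsilon$. This amounts to $\frac12(k+1)(d+2)\log(1/\varepsilon)$ units of information. One call supplies at most $\log(1/\theta)+C$ of them on average.

Both theorems are asymptotic. The lower bound is established along infinitely many call counts, as the R-linear factor requires. It makes no claim about semialgebraic functions or about oracles that return an entire germ of $f$. The algorithm serves to prove that the exponent is sharp, and we give no bound on the length of its initial search.

## REFERENCES

[1] G. Braun, C. Guzmán, and S. Pokutta, *Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory*, IEEE Trans. Inform. Theory, 63 (2017), pp. 4709–4724.

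[2] V. Charisopoulos and D. Davis, *A superlinearly convergent subgradient method for sharp semismooth problems*, arXiv:2201.04611, 2022.

[3] F. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.

[4] A. Conn, K. Scheinberg, and L. Vicente, *Introduction to Derivative-Free Optimization*, SIAM, 2009.

[5] D. Davis and L. Jiang, *A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth*, arXiv:2205.00064, 2022.

[6] B. Gebken and M. Ulbrich, *Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models*, arXiv:2603.23236, 2026.

[7] G. Kornowski, S. Padmanabhan, and O. Shamir, *On the hardness of meaningful local guarantees in nonsmooth nonconvex optimization*, arXiv:2409.10323, 2024.

[8] G. Kornowski and O. Shamir, *Oracle complexity in nonsmooth nonconvex optimization*, arXiv:2104.06763, 2021.

[9] E. Kushilevitz and N. Nisan, *Communication Complexity*, Cambridge University Press, 1997.

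[10] A. Lewis, *Active sets, nonsmoothness, and sensitivity*, SIAM J. Optim., 13 (2002), pp. 702–725.

[11] A. Lewis and C. Wylie, *A simple Newton method for local nonsmooth optimization*, arXiv:1907.11742, 2019.

[12] R. Mifflin and C. Sagastizábal, *Primal-dual gradient structured functions: second-order results; links to epi-derivatives and partly smooth functions*, SIAM J. Optim., 13 (2003), pp. 1174–1194.

[13] R. Mifflin and C. Sagastizábal, *A $\mathcal{VU}$-algorithm for convex minimization*, Math. Program., 104 (2005), pp. 583–608.

[14] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[15] J. Traub, G. Wasilkowski, and H. Woźniakowski, *Information-Based Complexity*, Academic Press, 1988.

[16] *Arbitrarily slow linear convergence of nonsmooth BFGS despite identical local variational data*, arXiv:2612.20730, 2026.
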